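# Large Margin Training on Lattices of Bounded Width by Local Viterbi Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Large margin training of hidden Markov models is non-convex when the state sequences are not observed. We study the case where the admissible state sequences form a given lattice with at most $N$ states per frame and bounded arc scores. We prove that Viterbi decoding is then local. A randomized decoder returns a valid path whose expected score per frame is within $\epsilon$ of the optimum, and each of its arcs depends on only $(N/\epsilon)^{O(\epsilon^{-2}\log N)}$ frames, whatever the length and topology of the lattice. For fixed $\epsilon$ and with two-sided error, this lowers the dependence on the width in Newman's theorem on testing read-once branching programs from $2^{O(N^2)}$ to $N^{O(\log N)}$. It also gives an improper convex learner for rescoring candidate transcriptions. Its expected loss is at most the global minimum of the non-convex risk plus any fixed tolerance, and it runs in polynomial time for fixed width and margin. We give lower bounds for score estimation and for statistical query learning.

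## 1. Introduction

Hidden Markov models (HMMs) for speech and handwriting are trained from transcriptions, without the underlying state sequences. The score of a transcription is a maximum over its alignments, so the large margin risk is a difference of convex functions. Sha and Saul (2007) restore convexity by freezing the alignment of the correct transcription. Do and Artières (2009) keep the alignment hidden and apply a non-convex bundle method. Yu and Joachims (2009) apply the concave-convex procedure to the same kind of objective. None of these methods is guaranteed to compete with the best model.

We ask what makes such a guarantee expensive. The natural candidates are the number of parameters, the length of the utterances and the number of alignments. We show that a polynomial-time guarantee, at fixed margin and accuracy, needs a bound on only one structural quantity: the number of hypotheses alive at any one frame. This is the *width* of the lattice of alignments. Lattices are the usual way to restrict alignments in discriminative training (Woodland & Povey, 2002).

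The reason is a property of the Viterbi problem itself. A lattice may forbid transitions in a different way at every frame, so it need not forget its past, and one decision may constrain the whole utterance. Nevertheless, each arc of a near-optimal path can be chosen after reading a number of frames that does not grow with the utterance. Our contributions are:

- **A local decoder** for every lattice of width $N$ and length $T$ with arc scores in $[0,1]$. It loses at most $\epsilon$ per frame in expectation and reads $(\min\{N,\log_2 2T\}/\epsilon)^{O(\epsilon^{-2}\log N)}$ frames per arc (Theorem 3.1). This gives a tolerant tester for oblivious read-once branching programs that is quasi-polynomial in the width for fixed $\epsilon$ (Corollary 4.1).
- **A convex learner** that competes with the global optimum of the large margin risk, when the candidate transcriptions and their lattices are part of the input (Theorem 4.2).
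- **Lower bounds.** Estimating the Viterbi score can require $\Omega(N)$ frames. For statistical query learners, the exponent in the complexity must be at least $N^{\Omega(1/\log\log N)}$ (Propositions 4.3 and 4.4).

Section 2 states the problem and discusses earlier work. Section 3 describes and analyzes the decoder. Section 4 derives the consequences and the lower bounds.

## 2. Large Margin Learning and Lattices

### 2.1. Learning with hidden paths

A *lattice* of length $T$ and width $N\ge2$ has layers $V_0,\dots,V_T$ of at most $N$ vertices each. The arcs of *frame* $t$ go from $V_{t-1}$ to $V_t$, and there are no parallel arcs. The first and last layers are single vertices, and every vertex lies on a path between them. There is no other assumption on the topology.

Each arc has a score in $[0,1]$. *Reading* a frame reveals the scores of its arcs. The *Viterbi score* $F$ is the largest total score of a path from $V_0$ to $V_T$, divided by $T$.

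In the learning problem, an input $x$ specifies at most $Y$ candidate transcriptions, including the correct one, and a lattice for each. Every arc carries a tag in $\{1,\dots,P\}$, where $P\ge2$. A parameter vector $w\in[0,1]^P$ gives score $w_i$ to the arcs tagged $i$. Let $F(x,y,w)$ be the Viterbi score of candidate $y$. For a margin $\gamma\in(0,1]$ and a loss $\Delta$ with values in $[0,1]$ and $\Delta(y,y)=0$, the risk is

$$R(w)=\mathbb E_{(x,y)}\max_{y'}\Big[\Delta(y,y')+\frac{F(x,y',w)-F(x,y,w)}{\gamma}\Big].\tag{1}$$

Up to normalization, this is the risk of Do and Artières (2009), restricted to the given candidates and lattices. The distribution of $(x,y)$ is arbitrary and may be an empirical one.

### 2.2. Application to continuous density HMMs

An arc represents an HMM transition at a given frame. Its score is a log transition probability plus a log emission density. Suppose that the observations lie in a bounded set of fixed dimension, and that these scores are uniformly bounded and uniformly Lipschitz in the observation.

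Rescale the scores to $[0,1]$ and quantize the observations. Tag each arc by its transition and its quantization cell. Up to the quantization error, every such model is then a vector $w$, whatever its number of Gaussian components. The number of HMM states may be far larger than the lattice width, and the parameters may depend on position. The lattices must not depend on $w$.

### 2.3. Previous approaches

The convergence theorem of Do and Artières (2009) bounds the gap between the best objective value found and the minimum of a cutting plane model. For a non-convex risk this model need not lie below the objective, so the gap does not measure global optimality. We instead embed the model class approximately in a larger linear class, as Shalev-Shwartz et al. (2011) do for halfspaces. The difficulty is to show that a maximum over exponentially many paths has such an embedding.

The closest results are in property testing. Alon et al. (2001) showed that regular languages are testable with a constant number of queries. For automata that do not vary with position, polynomial dependence on the automaton is known under edit distance (Ndione et al., 2013).

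Newman (2002) treated the position-dependent case. Membership in a language accepted by an oblivious read-once branching program of width $N$ is testable with $(2^N/\epsilon)^{O(N)}$ queries. To our knowledge this is the best previous bound for general programs of this kind. It is sublinear in $T$ only for $N=O(\sqrt{\log T})$. Ours is $T^{o(1)}$ for fixed $\epsilon$ whenever $\log N=o(\log T/\log\log T)$. It also gives distance estimation (Parnas et al., 2006) and a locally computed solution in the sense of Rubinfeld et al. (2011). Newman's tester retains two advantages: it has one-sided error, and it is polynomial in $1/\epsilon$ at fixed width.

Several of our tools have precedents. Trees of intervals are used to approximate edit distance by Andoni et al. (2010) and Mao and Rubinstein (2026). OpenAI (2026) places online learners at the nodes of such a tree. Those analyses use the geometry of the alignment grid, which a general lattice lacks. Our update is a projected multiplicative update on marginals, in the manner of Koolen et al. (2010), and we add regrets along a tree as Zinkevich et al. (2007) do. Grouping consecutive intervals with the same reachability relation follows ideas of Simon (1990) and Newman (2002).

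The new step is a tree of depth polynomial in $N/\epsilon$ on which a near-optimal path costs only $O(\log N)$ nats, summed over all levels.

## 3. Local Decoding Algorithm

Fix $\epsilon\in(0,1/2]$. We first give an algorithm for labeling a tree, and then build the tree from the lattice.

### Labeling a tree

Consider a rooted tree whose leaves are the frames. We write $I$ both for a node and for the set of frames below it. A child $J$ of $I$ has weight $\lambda_J=|J|/|I|$.

Every node has a finite set of labels, and the root has one label. For each inner node $I$ and label $\sigma$ there is a nonempty set of *moves*. A move $m$ assigns a label $m_J$ to every child $J$. A node is *forced* if each of its labels has exactly one move, and *free* otherwise. Leaf $t$ with label $\sigma$ earns $f_t(\sigma)\in[0,1]$, which is known once frame $t$ is read.

For every free node $I$, label $\sigma$ and child $J$ we are given a *prior* $\nu^1_J$ on the labels of $J$. It has total mass at most one and is positive on every label used by a move. We suppress its dependence on $(I,\sigma)$, and do the same for $\nu^k_J$ and $\mu^k_J$ below.

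**Algorithm 1: LocalDecode**, with parameters $K,\eta,\xi$.

For $k=1,\dots,K$:

1. For each free node $I$ and label $\sigma$, choose by a fixed rule a distribution $\pi^k$ on moves whose marginals $\mu^k_J$ satisfy
$$\sum_J\lambda_J\ln\frac{\mu^k_J(m_J)}{\nu^k_J(m_J)}\ge-\xi\quad\text{for every move }m.\tag{2}$$
2. For $t\in I$, let $Z^k(I,\sigma,t)$ be the expectation of $e^{\eta f_t}$ when labels are drawn downward from $(I,\sigma)$ using the distributions $\pi^k$.
3. For each child $J$ of a free node $I$, draw a fresh uniform frame $t_J\in J$, shared by all labels $\sigma$ of $I$. Set
$$\nu^{k+1}_J(\tau)=\mu^k_J(\tau)\,\frac{Z^k(J,\tau,t_J)}{Z^k(I,\sigma,t_J)}.\tag{3}$$

Finally, draw $k$ uniformly and label the tree from the root using $\pi^k$, with a separate random seed at each node.

For $t\in J$ we have $Z^k(I,\sigma,t)=\sum_\tau\mu_J^k(\tau)Z^k(J,\tau,t)$. Hence (3) defines a probability distribution.

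### Building the tree

An interval $I=(u,v]$ consists of frames $u+1,\dots,v$ and spans layers $u,\dots,v$. Write $a\to b$ if there is a path, possibly empty, from $a$ to $b$. Let

$$[a,b]_t=\{z\in V_t:\ a\to z\to b\}.$$

The *rank* $\rho(I)$ is the largest number of vertex-disjoint paths from $V_u$ to $V_v$. It can only increase when $I$ shrinks.

Each node $I$ is given $\rho(I)$ such paths $L_1,L_2,\dots$, called its *lanes*. A child of the same rank inherits the lanes of its parent, and a child of larger rank gets new ones. For a subinterval $J=(u',v']$ of $I$, define, using the lanes of $I$,

$$E(J)=\{(i,j):L_i(u')\to L_j(v')\}.$$

This relation is reflexive. It grows with $J$, because a path can be extended along lanes. Call $J$ *full* in $I$ if $\rho(J)=\rho(I)$ and $E(J)=E(I)$. Enlarging a full interval inside $I$ keeps it full. Put $\psi(I)=N^2\rho(I)-|E(I)|$. We use three facts.

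**(F1)** The integer $\psi$ lies in $[0,N^3-1]$ and never decreases from parent to child. A descendant $J$ has $\psi(J)=\psi(I)$ exactly when it is full in $I$. This follows from $1\le|E|\le N^2$.

**(F2)** Every path across a full interval meets a lane in that interval. Indeed, by Menger's theorem some $\rho(I)$ vertices meet all paths across it. Each of the $\rho(I)$ disjoint lanes contains one of these vertices, so all of them lie on lanes.

**(F3)** If a path meets lane $i$ and later lane $j$ within $I$, then $(i,j)\in E(I)$. If $I$ contains two adjacent full intervals, concatenating paths shows that $E(I)$ is transitive. In that case mutual reachability divides the lanes into *classes*, and the lanes met by a path change class at most $N-1$ times.

Set

$$D=2\lceil24N^3/\epsilon\rceil,\qquad M=\lceil50D/\epsilon\rceil,\qquad B=20NM.$$

Start from the partition $\mathcal P_0=\{(0,T]\}$. We obtain $\mathcal P_{d+1}$ by applying Algorithm 2 to each interval of $\mathcal P_d$ that has more than one frame.

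**Algorithm 2: Refine**, applied to $I=(u,v]$ of length $\ell$.

1. *Cut.* If $\ell\le B^2$, split $I$ into single frames. Otherwise let $h=\lfloor\ell/B\rfloor$, draw a uniform residue modulo $h$, and cut $I$ at all interior times with that residue.
2. *Pin.* For each resulting child $J=(u',v']$ with $\psi(J)=\psi(I)$:
   - Put $e_0=u'$. As long as possible, let $e_i$ be the least time in $(e_{i-1},v']$ such that $(e_{i-1},e_i]$ is full. Call $e_1,\dots,e_n$ the *marks*.
   - Choose a residue modulo $M$. The *pins* are the marks $e_i$ with $2\le i\le n-2$ and $i$ in that residue class. Choose the residue so that the windows $(e_{i-2},e_{i+2}]$ of the pins have total length at most $4|J|/M$.
   - The *core* is the set of frames between the first and last pin, and is empty if there are fewer than two pins. If it contains at least half of $J$, split $J$ at the pins. Otherwise leave $J$ as it is.

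A suitable residue exists because each frame lies in at most four windows. The tree records the first $D$ rounds. It does not depend on the scores.

**Labels and moves.** A label of $(u,v]$ is a pair $(a,b)\in V_u\times V_v$ with $a\to b$, or a special label $\bot$. The label $\bot$ is passed to all descendants and earns zero. At a leaf, a pair is an arc and earns its score.

At a cut, a move chooses one vertex at each cut time, subject to these vertices lying on a common path from $a$ to $b$. The prior for a child $(c,c']$ is uniform on $[a,b]_c\times[a,b]_{c'}$.

A split at pins takes two levels of the tree. Choose one representative lane in each class. Call a representative $j$ *available* for $(a,b)$ if $a$ reaches $L_j$ at the first pin and $L_j$ at the last pin reaches $b$. First, a node with a single child adds an available $j$ to its label, or passes $\bot$ if none is available. Then a forced node puts the vertex $L_j(c)$ at every pin $c$.

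For a core frame $t$ between consecutive pins $c<t\le c'$, let $U_j(t)=[L_j(c),L_j(c')]_t$. The prior of an available $j$ is

$$\nu^1(j)=\operatorname*{avg}_{t\in\text{core}}\frac{|U_j(t)|}{|[a,b]_t|}.\tag{4}$$

Each $U_j(t)$ is a nonempty subset of $[a,b]_t$. A vertex common to $U_j(t)$ and $U_{j'}(t)$ would put $j$ and $j'$ in the same class. So these sets are disjoint and (4) has mass at most one.

An interval of $\mathcal P_D$ with several frames is a forced node that gives $\bot$ to its frames. Thus the tree has depth at most $H=3D+1$, and each free node has at most $B^2$ children.

Every labeling yields a valid path. Use the arcs at the leaves, and wherever a pair $(a,b)$ is followed by $\bot$, insert a fixed path from $a$ to $b$. This path scores at least what the labeling earns. Its arc at frame $t$ is determined by the labels of $t$ and its ancestors.

### Analysis

Lemma 3.1 shows that Algorithm 1 is well defined. Lemma 3.2 compares it with any reference labeling that is close to the priors. Lemmas 3.3 and 3.4 construct a reference from the Viterbi path, and Theorem 3.1 combines them.

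We write $\mathrm{KL}(\mu\|\nu)=\sum\mu\ln(\mu/\nu)$. This is nonnegative when $\mu$ is a distribution and $\nu$ has mass at most one. The first lemma is the standard property of information projections (Csiszár, 1975).

**Lemma 3.1.** *Condition (2) can be satisfied, even with $\xi=0$.*

*Proof.* Minimize $\Gamma=\sum_J\lambda_J\mathrm{KL}(\mu_J\|\nu_J)$ over distributions on moves. At a minimizer every label used by a move has positive mass, since $z\ln z$ has slope $-\infty$ at zero. The derivative toward the point mass on $m$ is nonnegative. This reads $\sum_J\lambda_J\ln(\mu_J(m_J)/\nu_J(m_J))\ge\Gamma\ge0$. □

A *reference* is a randomized procedure that labels the tree from the root. It may know all the scores, but it is independent of the samples of Algorithm 1. At each node it either stops, abandoning the subtree, or draws a move from a distribution that may depend on its history.

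If this distribution has marginals $\mu_J^*$, a free node costs $\sum_J\lambda_J\mathrm{KL}(\mu_J^*\|\nu_J^1)$. Forced nodes and stops cost nothing. For a uniform frame $t$, the *cost* $C$ of the reference is the expected sum of costs over the ancestors of $t$. Its *value* $V$ is the expectation of $f_t$, counted as zero if $t$ is abandoned.

**Lemma 3.2.** *For any reference, Algorithm 1 earns in expectation at least*

$$V-\frac{C}{\eta K}-\frac{\xi H}{\eta}-\frac\eta8$$

*per frame.*

*Proof.* Fix a free node $I$, a label $\sigma$ and a move $m$. By (2) and (3),

$$\sum_J\lambda_J\ln\frac{\nu_J^{k+1}(m_J)}{\nu_J^k(m_J)}\ \ge\ -\xi+\sum_J\lambda_J\big[\ln Z^k(J,m_J,t_J)-\ln Z^k(I,\sigma,t_J)\big].$$

Sum over $k$ and average over the reference's choice of $m$. The left side becomes

$$\sum_J\lambda_J\big[\mathrm{KL}(\mu_J^*\|\nu_J^1)-\mathrm{KL}(\mu_J^*\|\nu_J^{K+1})\big],$$

which is at most the cost $c$ of the node.

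Let $G(I,\sigma)=\frac1K\sum_k\mathbb E\ln Z^k(I,\sigma,t)$, where the expectation is over the algorithm's samples and an independent uniform $t\in I$. The frames drawn in iteration $k$ are independent of the functions $Z^k$. Taking expectations therefore gives

$$G(I,\sigma)\ge\mathbb E_m\sum_J\lambda_JG(J,m_J)-c/K-\xi.$$

At a forced node this holds without the last two terms. At a leaf, $G=\eta f_t$. Where the reference stops, we use $G\ge0$. Applying these inequalities down the tree gives

$$G(\text{root})\ge\eta V-C/K-\xi H.$$

Finally, Hoeffding's lemma gives $\ln\mathbb E e^{\eta f}\le\eta\,\mathbb Ef+\eta^2/8$ for $f\in[0,1]$. Apply this to each $Z^k$ at the root and divide by $\eta$. □

**Lemma 3.3.** *The expected fraction of frames that are not singletons of $\mathcal P_D$ is at most $\epsilon/8$.*

*Proof.* Follow a uniform frame $t$, and suppose its interval $I\in\mathcal P_d$ is not a singleton. We show that, whatever the history, with probability at least $1/3$ its interval in $\mathcal P_{d+2}$ is a singleton or has larger $\psi$.

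Let $J$ be the child containing $t$ after the cut. We may assume $\psi(J)=\psi(I)$, and that the next cut does not produce singletons.

A subinterval $(u'',v'']$ of $J$ that contains no mark is not full. To see this, take the last $e_i\le u''$. If the subinterval were full, then $(e_i,v'']$ would be full, which would put $e_{i+1}$ in $(u'',v'']$. By (F1), it is thus enough that the next cut puts $t$ in an unmarked interval.

If $J$ is split at its pins, each part contains at most $M+2$ marks. The next cut divides a part into pieces of relative length at most $1/B$. So $t$ falls in a marked piece with probability at most $(M+2)/B$.

If $J$ is not split, at least half of it lies outside the core, and this portion contains at most $2M+4$ marks. At most two pieces of the next cut meet both the core and its complement. So $t$ falls in an unmarked piece with probability at least $1/2-(2M+6)/B\ge1/3$.

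By (F1), after at most $N^3$ such successes $t$ is a singleton. The expected number of pairs of rounds needed is at most $3N^3$. Markov's inequality finishes the proof. □

The next lemma is the central one. Its cost bound does not depend on the depth of the tree.

**Lemma 3.4.** *For any scores there is a reference such that, in expectation over the tree, $V\ge F-\epsilon/10-\epsilon/8$ and $C\le9\ln N$.*

*Proof.* The reference maintains a path $s$ through the whole lattice, initially a Viterbi path. The label of $(u,v]$ is $(s(u),s(v))$. When it processes an interval, the reference changes $s$ only in the interior of that interval.

*Cuts.* If $\ell\le B^2$, keep $s$. Otherwise let $r=\lceil\ell/B^2\rceil$, and for $t\in I$ define

$$A(t)=\big[s(\max\{u,t-r\}),\ s(\min\{v,t+r\})\big]_t.$$

This set contains $s(t)$. At each cut time $c$, independently draw a uniform vertex of $A(c)$, and reroute $s$ through it within distance $r$ of $c$. These windows do not overlap, since $2r\le h$. There are at most $2B$ cuts and $r\le2\ell/B^2$, so the windows cover at most $8\ell/B$ frames.

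*Pins.* Suppose $J$ is split at its pins. If $s$ meets lanes of two different classes in $J$, the reference stops at $J$. Since $J$ has the lanes and the relation of $I$, (F3) shows that this happens in fewer than $N$ children of $I$. They cover at most $N\ell/B$ frames.

Otherwise all lanes met in $J$ lie in one class, with representative $j$. Consider a pin $e_i$. By (F2), $s$ meets a lane between $e_{i-2}$ and $e_{i-1}$, and meets a lane between $e_{i+1}$ and $e_{i+2}$. Follow the first of these lanes to time $e_{i-1}$. The next two intervals between marks are full, so we can move to $L_j(e_i)$ and from there to the second lane at time $e_{i+1}$. Follow that lane until it rejoins $s$. Doing this at every pin shows that $j$ is available, and the reference chooses it. At most $4|J|/M$ frames are affected.

For the accounting, we continue this process on $s$ inside abandoned intervals and for one round beyond round $D$. At a split where the reference would stop, $s$ is left unchanged. Write $s^d$ for the path after $d$ rounds.

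*Value.* In each round, the fraction of frames that are rerouted or abandoned is at most $8/B+4/M+N/B\le5/M$. Over $D$ rounds this is at most $\epsilon/10$. Every other frame that is a singleton of $\mathcal P_D$ earns its score on the Viterbi path. Lemma 3.3 now gives the bound on $V$.

*Cost.* For $t\in(u,v]\in\mathcal P_d$, define

$$\beta_d(t)=\ln\big|[s^d(u),s^d(v)]_t\big|\in[0,\ln N].$$

All later paths pass through $s^d(u)$ and $s^d(v)$. So this quantity can only decrease, both at a cut and at a split at pins. We bound three contributions to $C$.

First, a split into single frames costs at most $2\ln N$, and it occurs at most once above any frame.

Second, a split at pins costs $-\ln\nu^1(j)$. By (4) and Jensen's inequality, this is at most the average decrease of $\beta$ over the core during that split. The core is at least half of $J$, so the cost is at most twice the average decrease over $J$. These costs total at most $2\ln N$.

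Third, consider the cut of $I\in\mathcal P_d$ with $\ell>B^2$. Put $\kappa(t)=\beta_d(t)-\ln|A(t)|$, which lies in $[0,\ln N]$. A child $(c,c']$ has divergence $\kappa(c)+\kappa(c')$ from its prior, where the endpoints of $I$ contribute zero. Its weight is at most $h/\ell$. Each interior time is a cut with probability $1/h$, independently of $s^d$. Hence the expected cost of the node is at most

$$2\operatorname*{avg}_{t\in I}\kappa(t).$$

The interval of $\mathcal P_{d+2}$ that contains $t$ has length at most $r$. It therefore lies between the two times that define $A(t)$. If $s^{d+2}$ agrees with $s^d$ at those two times, every vertex counted by $\beta_{d+2}(t)$ belongs to $A(t)$. In that case

$$\kappa(t)\le\beta_d(t)-\beta_{d+2}(t).\tag{5}$$

Two rounds change at most $10\ell/M$ vertices of $s$ in $I$, and they fix its endpoints. So (5) fails for at most a fraction $20/M$ of the frames of $I$. Summing over $d$, the right side of (5) telescopes to at most $2\ln N$. The third contribution is thus at most

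$$4\ln N+(40D/M)\ln N\le5\ln N.$$

The three contributions sum to at most $9\ln N$. □

**Theorem 3.1.** *For every lattice of width $N$ and length $T$, and every $\epsilon\in(0,1/2]$, there is a randomized decoder with the following properties for all arc scores in $[0,1]$.*

1. *It always returns a path through the lattice.*
2. *The expected score per frame of this path is at least $F-\epsilon$.*
3. *Its arc at frame $t$ depends only on the scores in a set of at most*
$$q=\big(\min\{N,\log_2 2T\}/\epsilon\big)^{O(\epsilon^{-2}\log N)}$$
*frames. This set is determined by the lattice, the random seed and $t$.*

*Proof.* Run Algorithm 1 on the tree above with

$$\eta=2\epsilon,\qquad K=\lceil9\epsilon^{-2}\ln N\rceil,\qquad \xi=\epsilon^2/(20H).$$

We have seen that the output is a path. By Lemmas 3.2 and 3.4, its expected loss per frame is at most

$$\frac\epsilon{10}+\frac\epsilon8+\frac\epsilon2+\frac\epsilon{40}+\frac\epsilon4=\epsilon.$$

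Now fix the seed. Let $q_k$ bound the number of frames that determine the distributions $\pi^k$ at one node, for all of its labels together. Then $q_1=0$. Update (3) needs the previous distributions at that node. For each of at most $B^2$ children, it also needs one sampled frame and the distributions at the nodes leading to it. Forced nodes need nothing. Thus

$$q_{k+1}\le q_k+B^2(1+Hq_k),$$

and so $q_k+1\le(2B^2H)^{k-1}$. An output arc needs the distributions at no more than $H$ nodes, hence at most $(2B^2H)^K$ frames. None of their positions depends on the scores. Since $B$ and $H$ are polynomial in $N/\epsilon$, this proves the bound with $N$ in the base.

For the other bound, omit the pin step and take $D=\lceil\log_2 2T\rceil$, $M=\lceil50D/\epsilon\rceil$ and $B=20M$. All intervals of $\mathcal P_D$ are then singletons. The proof of Lemma 3.4 applies with the pin terms removed, and $B$ and $H$ are polynomial in $\epsilon^{-1}\log_2 2T$. □

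## 4. Consequences and Lower Bounds

### Score estimation and property testing

**Corollary 4.1.** *The Viterbi score can be estimated within $2\epsilon$, with probability at least $2/3$, from $O(q/\epsilon^2)$ non-adaptively chosen frames. The same holds for the relative Hamming distance from a word to a nonempty language accepted by an oblivious read-once branching program of width $N$, deterministic or not.*

*Proof.* Draw a seed and a uniform frame, and compute the score of the decoder's arc at that frame. This reads at most $q+1$ frames. The result lies in $[0,1]$ and has mean in $[F-\epsilon,F]$. Average $O(\epsilon^{-2})$ independent copies.

For a branching program, keep the vertices on accepting paths and merge the accepting sinks. Give the arc $(a,b)$ score one if some edge from $a$ to $b$ reads the corresponding input letter, and zero otherwise. Then $1-F$ is the distance to the language. □

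### Large margin training

We count arithmetic operations, exponentials and logarithms at unit cost.

**Theorem 4.2.** *In the setting of Section 2.1, suppose all lattices have width at most $N$ and length at most $T$. Let $\alpha\in(0,1]$ and $\epsilon=\alpha\gamma/8$. There is a learner that uses $P^\theta$ examples and $P^\theta\,\mathrm{poly}(T,Y)$ operations, where*

$$\theta=(N/\epsilon)^{O(\epsilon^{-2}\log N)},$$

*and returns a randomized predictor $\hat y$ with*

$$\mathbb E\,\Delta(y,\hat y(x))\le\min_{w\in[0,1]^P}R(w)+\alpha.$$

*The expectation includes the training sample. Prediction obeys the same time bound.*

*Proof.* Let $\mathcal G$ be the set of multiples of $\epsilon$ in $[0,1]$. Rounding $w$ down to $\bar w\in\mathcal G^P$ lowers each Viterbi score by at most $\epsilon$.

For a candidate's lattice, draw a decoder seed and a uniform frame. By Theorem 3.1, the score of the decoded arc is a function $g(\bar w_S)\in[0,1]$ of a set $S$ of at most $Q=(q+1)N^2$ parameters. Here we use the bound on $q$ that does not involve $T$. Neither $S$ nor $g$ depends on $w$.

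Use coordinates indexed by pairs $(S',z)$ with $|S'|\le Q$ and $z\in\mathcal G^{S'}$. Form the vector whose entry at $(S,z)$ is $g(z)$ and whose other entries are zero. Let $\Phi(x,y)$ be the average of $\lceil\epsilon^{-2}\ln2Y\rceil$ independent such vectors. Let $W(w)$ have entry $\mathbf 1[\bar w_{S'}=z]$ at $(S',z)$. Then

$$\|\Phi(x,y)\|\le(1+1/\epsilon)^{Q/2},\qquad\|W(w)\|\le(P+1)^{Q/2}.$$

The product $\langle\Phi(x,y),W(w)\rangle$ is an average of independent variables in $[0,1]$. Its mean lies between $F(x,y,w)-2\epsilon$ and $F(x,y,w)$. By Hoeffding's lemma, the largest deviation from the mean over the candidates has expectation at most $\epsilon$.

Replace $F(x,y,w)$ in (1) by $\langle\Phi(x,y),W\rangle$, and include the features in the expectation. The resulting risk $\tilde R(W)$ is convex in $W$, and

$$\tilde R(W(w))\le R(w)+4\epsilon/\gamma=R(w)+\alpha/2.$$

Run projected stochastic gradient descent on the ball of radius $(P+1)^{Q/2}$. After $n$ steps, the averaged iterate has expected excess risk $O(\text{radius}\times\text{Lipschitz constant}/\sqrt n)$ (Zinkevich, 2003). The Lipschitz constant is at most $2(1+1/\epsilon)^{Q/2}/\gamma$, so $P^\theta$ steps make the excess at most $\alpha/2$. Predict the candidate that maximizes $\langle\Phi(x,y),W\rangle$. Its expected loss is at most $\tilde R(W)$.

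It remains to compute the features. The tree and its priors are found in time polynomial in $T$ and $N$ by reachability and flow computations. Condition (2) is a convex feasibility problem over at most $N^{B^2}$ moves. By Lemma 3.1, its feasible set contains $(1-\xi/2)\pi+(\xi/2)\pi'$ for some $\pi$ and every distribution $\pi'$. The ellipsoid method therefore solves it in time polynomial in the number of moves and $\log(1/\xi)$. Tabulating $g$ takes $|\mathcal G|^Q$ local evaluations. All of this is within the stated bound. □

In particular, if some $w$ separates the data with margin $\gamma$ per frame, the learner reaches loss $\alpha$ without seeing any alignment.

### Dependence on the width

**Proposition 4.3.** *For even $N$, there is a lattice of width $N$ on which estimating $F$ within $1/10$, with probability $2/3$, requires reading $\Omega(N)$ frames, even adaptively.*

*Proof.* Use $n=N/2$ parallel components, merged in a final frame. Component $i$ has states $0$ and $1$, and may change state only at the start of a dyadic block of length $2^i$. Each frame contains one bit per component. An arc earns one if the state it enters equals that bit.

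In the first distribution, the bits of component $i$ are constant on each half of such a block, and are otherwise independent and uniform. For large $T$, with high probability $F=3/4+o(1)$. In the second distribution, choose $i$ uniformly and make the two halves of each block agree in that component. Then $F=1-o(1)$.

The two experiments can be coupled until the algorithm reads frames in opposite halves of one block of length $2^i$. Any $q$ leaves of a binary tree have at most $q-1$ branching ancestors. Under the first distribution $i$ is independent of the frames read, so this event has probability at most $(q-1)/n$. Hence $q=\Omega(n)$. □

A statistical query learner (Kearns, 1998) sees expectations of functions $\chi(x,y)\in[-1,1]$ up to a given tolerance. The next construction embeds the sum-check protocol (Lund et al., 1992) in alternating maxima and averages, following Abboud and Rubinstein (2018) and Chen et al. (2019).

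**Proposition 4.4.** *For infinitely many $N$ there is a family of problems with $P,T,Y\le N$, zero-one loss, $\gamma=1/2$ and $\min R=0$ with the following property. Any statistical query learner that reaches expected loss $1/2$ needs $\exp(N^{\Omega(1/\log\log N)})$ queries or inverse tolerance.*

*Proof.* Let $n=2^k$ and let $p\in[4k,8k]$ be prime. The input encodes a uniform $a\in\mathbb F_p^n$, and its label is $\langle a,b\rangle$ for an unknown $b$. Split the vectors into halves, and put $a^z=a_0+za_1$ and $b^z=zb_0+b_1$ for $z\in\mathbb F_p$. Then

$$\langle a^z,b^z\rangle=\langle a_0,b_1\rangle+z\langle a,b\rangle+z^2\langle a_1,b_0\rangle.$$

The lattice for the claim $\langle a,b\rangle=y$ has one parallel branch for each $(g_0,g_2)\in\mathbb F_p^2$. A branch concatenates, over all $z$, the lattices for the claims $\langle a^z,b^z\rangle=g_0+zy+z^2g_2$.

After $k$ steps a claim concerns two scalars. It is represented by one arc, which scores one if the claim is true and zero otherwise. As parameters we take the constants $0$ and $1$ and the indicators of the possible values of each of the $p^k$ final scalars derived from $b$. The tags then depend only on $a$ and $y$. The width is at most $N=p^{2k}$, with $T=p^k$, $Y=p$ and $P=p^{k+1}+2$.

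A true claim has Viterbi score one. On any branch of a false claim, at most two of the $p$ subclaims are true. So a false claim has score at most $2k/p\le1/2$, and $\min R=0$.

The rest is the standard Fourier argument (Blum et al., 1994). For a query $\chi$, let $d_b$ be its mean under $b$ minus its mean under independent uniform labels. Each $d_b$ is a sum of $p-1$ Fourier coefficients of $\chi$, and different $b$ use different coefficients. Parseval's identity gives $\sum_bd_b^2\le p$.

Thus $p^{n/4}$ queries of tolerance $p^{-n/4}$ can be answered as if the labels were uniform, for all but a vanishing fraction of the $b$. Counting the accuracy of the final predictor as one more query shows that this accuracy is $1/p+o(1)$. Finally, $n=N^{\Omega(1/\log\log N)}$. □

So in this model the exponent $\theta$ in Theorem 4.2 cannot be reduced to $N^{o(1/\log\log N)}$.

## 5. Conclusion

On any lattice with bounded scores, each arc of a near-optimal path can be decoded from a number of frames that is independent of the length and, at fixed accuracy, quasi-polynomial in the width. For fixed width, margin and accuracy, a convex learner can therefore compete in polynomial time with the global optimum of large margin training over given candidates and lattices.

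The predictor is not itself an HMM, and the exponents are far too large for direct use. The learning bound does not improve on exhaustive search for unpruned models whose width is comparable to their number of parameters, and we leave that case open. It is also open whether the number of frames, which lies between $\Omega(N)$ and $N^{O(\log N)}$ at small fixed accuracy, is polynomial in $N$.
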